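# Exact Penalization over the Efficient Set of a Nonpolyhedral Convex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is maximized over the efficient set of linear criteria on a compact convex set, with Benson's function as a penalty. Dauer and Fosnaugh proved that this penalty is exact for a convex objective on a polytope. Here the same penalty is studied on curved sets. For a semialgebraic feasible set, a Lipschitz semialgebraic objective and a generic criterion matrix, it is exact if and only if either no optimal solution is properly efficient or the optimal value is locally constant in the criterion matrix. Otherwise its error is asymptotic to a positive multiple of the reciprocal of the penalty parameter. Sufficient conditions are also given without semialgebraicity or genericity, and one of them contains the theorem for polytopes.

**Key words:** Efficient set, exact penalty, proper efficiency, semialgebraic convex set.

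## 1. Introduction and Preliminaries

When several criteria are maximized over one feasible set, the alternatives worth considering are the efficient ones, at which no criterion can be raised without lowering another. A further function $\varphi$ is often used to choose among them. The efficient set is seldom convex, so one would like to replace this choice by a problem over the whole feasible set $X$.

The problem goes back to Philip [1] and Benson [2]. Dauer and Fosnaugh [3] subtract from $\varphi$ a multiple of Benson's function $g$, which vanishes exactly at the efficient points. They prove that this penalty is exact when $X$ is a polytope and $\varphi$ is convex [3, Theorem 4.2], and when $\varphi$ is a linear combination of the criteria [3, Theorem 4.3]. They also show that it can fail on a portion of a ball.

Le Thi, Pham Dinh and Muu [4] treat general concave constraints on polytopes. The error bounds of Le Thi, Pham Dinh and Ngai [5] extend exactness on polytopes to Lipschitz objectives. Linear error bounds for related gap functions are studied by Deng and Yang [6], Liu, Ng and Yang [7], and Han [8]. Abstract characterizations of exactness by calmness are found in Burke [9] and Dolgopolik [10]. Apart from objectives that depend only on the criteria, the verifiable conditions known to the author rest on polyhedrality or on a linear error bound. On a ball with fewer criteria than variables there is no such bound (Remark 5.3).

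This paper shows that the penalty is nevertheless often exact on curved sets, and determines when for generic semialgebraic problems. The obstruction comes from *properly* efficient optimal solutions. Section 2 writes $g$ in terms of weights, and Section 3 compares the penalized problem with problems whose criteria are slightly contracted. Section 4 contains the following results.

- Theorem 4.1 is a sufficient condition for any compact convex $X$, any criteria and any Lipschitz $\varphi$. It implies [3, Theorem 4.2].
- Theorem 4.2, the main result, is a necessary and sufficient condition for semialgebraic $X$, Lipschitz semialgebraic $\varphi$ and generic criteria. It covers, for instance, compact spectrahedra and nonconvex polynomial objectives.
- Theorem 4.3 gives a sufficient condition for linear $\varphi$, arbitrary compact convex $X$ and almost all criteria.
- Theorem 4.4 is a first order test for $C^1$ objectives on sets with a $C^2$ support function. It needs no genericity.

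Section 5 treats a linear objective on a ball in $R^n$. With $k$ Gaussian criteria, $2\le k<n$, and a nonzero objective, the penalty is exact with probability $1-2^{-k}$.

Let $X\subset R^n$ be nonempty, compact and convex. Let $C$ be a $k$ by $n$ matrix with rows $c_i$, and let $e=(1,\dots,1)^T\in R^k$. Norms are Euclidean. Put
$$h(y)=\max_{x\in X}y^Tx,\qquad M(y)=\{x\in X:y^Tx=h(y)\},\qquad \Delta=\{p\ge0:e^Tp=1\}.$$

DEFINITION 1.1. A point $x\in X$ is *efficient* if no $w\in X$ satisfies $Cw\ge Cx$ and $Cw\ne Cx$. The set of efficient points is $E(C)$. The point $x$ is *properly efficient* if $x\in M(C^Tp)$ for some $p\in\Delta$ with all components positive.

For convex $X$ this agrees with Geoffrion's notion [11]. Properly efficient points are efficient. By separation, $E(C)$ is contained in the compact set of weakly efficient points,
$$W(C)=\bigcup_{p\in\Delta}M(C^Tp).$$

Unless stated otherwise, $\varphi$ is Lipschitz on $X$ with constant $L$. The central problem is
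$$(P)\qquad \sup\varphi(x)\quad\text{subject to}\quad x\in E(C),$$
with value $t^*=t^*(C)$. For $\lambda>0$ the penalized problem is
$$(P\lambda)\qquad \sup\ \varphi(x)-\lambda g(x)\quad\text{subject to}\quad x\in X,$$
with value $f(\lambda)$, where
$$g(x)=\max\{e^TC(w-x):w\in X,\ Cw\ge Cx\}.$$

## 2. Benson's Function and Positive Weights

The function $g$ is concave and nonnegative on $X$, and its zero set in $X$ is $E(C)$ [2, 3]. The following standard formula is the convex version of the linear programming dual in [3, Section 5].

PROPOSITION 2.1. *For $x\in X$,*
$$g(x)=\inf_{p\ge e}\,[\,h(C^Tp)-p^TCx\,].\tag{2.1}$$
*Consequently*
$$f(\lambda)=\sup_{p\ge e}\ \max_{x\in X}\,[\,\varphi(x)+\lambda p^TCx-\lambda h(C^Tp)\,].\tag{2.2}$$

*Proof.* The infimum of $p^TC(w-x)$ over $p\ge e$ equals $e^TC(w-x)$ if $Cw\ge Cx$, and equals $-\infty$ otherwise. Since $X$ is compact and convex, the minimax theorem [12, Corollary 37.3.2] allows the maximum over $w\in X$ and the infimum over $p$ to be interchanged. □

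DEFINITION 2.1. The *threshold* is
$$\lambda^*=\inf\{\lambda>0:\varphi(x)-\lambda g(x)\le t^*\ \text{for all }x\in X\}.$$
The penalty is *exact* if $\lambda^*<\infty$.

PROPOSITION 2.2. *If $\lambda>\lambda^*$, then $(P\lambda)$ and $(P)$ have the same value and the same optimal solutions. If $\lambda<\lambda^*$, then $f(\lambda)>t^*$ and no optimal solution of $(P\lambda)$ is efficient.*

*Proof.* The two objectives agree on $E(C)$, so $f(\lambda)\ge t^*$. For $\lambda>\lambda^*$ one has $\varphi-\lambda g\le t^*-(\lambda-\lambda^*)g$ on $X$, which gives the first statement. The second follows from the definition. □

*Remark 2.1.* If the weights in (2.1) range over $\Delta$ instead, one obtains the usual gap function for weak efficiency. The condition $p\ge e$ has a different effect. A normalized weight close to the boundary of $\Delta$ can occur in (2.1) only when multiplied by a large factor. Thus the penalty is stronger near improperly efficient points, and this is what will be exploited.

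## 3. Auxiliary Problems

For any $k$ by $n$ matrix $C$ let
$$\tau(C)=\max\{\varphi(x):x\in W(C)\}.$$
For $0\le\varepsilon\le1$, move each criterion toward the average of the criteria:
$$C_\varepsilon=(1-\varepsilon)C+\frac{\varepsilon}{k}\,ee^TC.$$
This is a dilation of the ordering cone of the kind introduced by Henig [13]. The auxiliary problems are those with criteria $C_\varepsilon+eu^T$, where $u\in R^n$.

PROPOSITION 3.1. *For $0\le\varepsilon\le1$ and $u\in R^n$,*
$$W(C_\varepsilon+eu^T)=\bigcup\{M(C^Tq+u):q\in\Delta,\ q\ge(\varepsilon/k)e\}.\tag{3.1}$$
*Hence $\tau(C_\varepsilon+eu^T)$ is nonincreasing in $\varepsilon$. For $\varepsilon>0$, all points of $W(C_\varepsilon)$ are properly efficient for $C$, and $\tau(C_\varepsilon)\le t^*\le\tau(C)$.*

*Proof.* For $p\in\Delta$ one has $(C_\varepsilon+eu^T)^Tp=C^Tq+u$, where $q=(1-\varepsilon)p+(\varepsilon/k)e$. As $p$ ranges over $\Delta$, the vector $q$ ranges over the set in (3.1). The other statements follow. □

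In the next estimate the shift $u$ is small compared with the contraction $\varepsilon$, uniformly in $\varepsilon$.

PROPOSITION 3.2. *For $\lambda>0$,*
$$f(\lambda)\le\sup\Big\{\tau(C_\varepsilon+eu^T):0<\varepsilon\le1,\ \|u\|\le\frac{L\varepsilon}{k\lambda}\Big\}.$$
*If $\varphi(x)=d^Tx$, only $u=\varepsilon d/(k\lambda)$ need be considered.*

*Proof.* Fix $p\ge e$ and let $x$ attain the inner maximum in (2.2). That maximum is at most $\varphi(x)$. For $w\in X$,
$$\lambda p^TC(w-x)\le\varphi(x)-\varphi(w)\le L\|w-x\|.$$
Thus $x$ maximizes the concave function $w\mapsto\lambda p^TCw-L\|w-x\|$ over $X$. By the optimality condition for convex programs [12, Theorem 27.4], there is a vector $\xi$ with $\|\xi\|\le L$ and $x\in M(\lambda C^Tp+\xi)$. If $\varphi(x)=d^Tx$, one may take $\xi=d$ directly.

Set
$$\varepsilon=\frac{k}{e^Tp},\qquad q=\frac{\varepsilon}{k}\,p,\qquad u=\frac{\varepsilon}{k\lambda}\,\xi.$$
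Then $0<\varepsilon\le1$, $q\in\Delta$, $q\ge(\varepsilon/k)e$ and $x\in M(C^Tq+u)$. By (3.1), $\varphi(x)\le\tau(C_\varepsilon+eu^T)$. □

## 4. Main Results

The first theorem supplies the exactness in all the later ones.

THEOREM 4.1. *Suppose there are $\delta>0$ and $\varepsilon_0\in(0,1]$ such that*
$$\tau(C_\varepsilon+eu^T)\le t^*\quad\text{whenever}\quad0<\varepsilon\le\varepsilon_0,\ \ \|u\|\le\delta\varepsilon.\tag{4.1}$$
*Then the penalty is exact, and $\lambda^*\le L/(k\delta\varepsilon_0)$. If $\varphi(x)=d^Tx$, it suffices to assume (4.1) for nonnegative multiples $u$ of $d$.*

*Proof.* Let $\lambda>L/(k\delta\varepsilon_0)$, and let $(\varepsilon,u)$ be as in Proposition 3.2. Then $\|u\|\le\delta\varepsilon_0\varepsilon$. If $\varepsilon\le\varepsilon_0$, then (4.1) applies. If $\varepsilon>\varepsilon_0$, then $\|u\|\le\delta\varepsilon_0$, and Proposition 3.1 gives
$$\tau(C_\varepsilon+eu^T)\le\tau(C_{\varepsilon_0}+eu^T)\le t^*.$$
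Hence $f(\lambda)\le t^*$. □

*Remark 4.1.* Let $X$ be a polytope and $\varphi$ convex. If $v$ is a vertex of a face $M(C^Tq+u)$ in (3.1), with $\|u\|\le\delta\varepsilon$, then (2.1) with $p=(k/\varepsilon)q$ gives $g(v)\le k\delta\operatorname{diam}X$. For small $\delta$ this forces $g(v)=0$, since there are finitely many vertices. By convexity $\varphi\le t^*$ on the face. So (4.1) holds for every $C$.

The Lipschitz assumption costs nothing here. The numbers $t^*$ and $\lambda^*$ depend only on the values of $\varphi$ at the vertices, and these values are shared by a piecewise linear convex function. Thus [3, Theorem 4.2] is recovered.

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equations and inequalities. A map is semialgebraic if its graph is. A property holds *generically* if it holds on an open dense semialgebraic set; the complement of such a set has measure zero. The following facts are used [14, 15].

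- (S1) Sets and maps defined from semialgebraic data by first order formulas are semialgebraic. A semialgebraic set with empty interior is nowhere dense.
- (S2) Given finitely many semialgebraic sets and maps and an integer $r\ge1$, the ambient space can be partitioned into finitely many connected semialgebraic $C^r$ manifolds, called cells. Each given set, and each domain of a given map, is a union of cells, and each map is $C^r$ on the cells of its domain. The union of the open cells is dense.
- (S3) A semialgebraic set-valued map with nonempty values has a semialgebraic selection.
- (S4) A bounded semialgebraic function of one variable has a limit at infinity.

The next lemma is a semialgebraic form of the sharpness of generic shadow boundaries, which goes back to Ewald, Larman and Rogers [16]. The use of stratifications for generic convex programs follows Bolte, Daniilidis and Lewis [17].

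LEMMA 4.1. *If $X$ is semialgebraic, then $W(C)=E(C)$ for generic $C$.*

*Proof.* Partition $R^n$ into $C^k$ cells $\Sigma$ on which $h$ is $C^k$. If $y\in\Sigma$ and $x\in M(y)$, then $y'\mapsto h(y')-x^Ty'$ has a minimum on $\Sigma$ at $y$. So all points of $M(y)$ have the same orthogonal projection on the tangent space $T_y\Sigma$.

For a nonempty $S\subset\{1,\dots,k\}$, let $\Delta_S$ consist of the $p\in\Delta$ with support $S$. The map $(C,p)\mapsto C^Tp$ is a submersion on $R^{k\times n}\times\Delta_S$. By the parametric transversality theorem [18, Chapter 3, Theorem 2.7], for a dense set of matrices $C$ all the maps $p\mapsto C^Tp$, $p\in\Delta_S$, are transverse to all cells. For such $C$, whenever $p\in\Delta_S$ and $y=C^Tp\in\Sigma$,
$$T_y\Sigma+\operatorname{span}\{c_i^T:i\in S\}=R^n.$$

Let $x\in M(y)$, and let $w\in X$ satisfy $Cw\ge Cx$. Since $p^TC(w-x)\le0$, it follows that $c_i(w-x)=0$ for $i\in S$ and that $w\in M(y)$. Hence $w-x$ is orthogonal to both summands above, so $w=x$. Thus $x$ is efficient.

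The semialgebraic set $\{C:W(C)\ne E(C)\}$ therefore has empty interior, and (S1) completes the proof. □

THEOREM 4.2. *Let $X$ be semialgebraic and let $\varphi$ be Lipschitz and semialgebraic. For generic $C$, problem $(P)$ has an optimal solution, and the penalty is exact if and only if one of the following holds.*

*(a) No optimal solution of $(P)$ is properly efficient.*

*(b) The optimal value $t^*(C')$ is the same for all $C'$ in a neighborhood of $C$.*

*For generic $C$ at which both fail, $\lambda\,(f(\lambda)-t^*)$ tends to a finite positive limit as $\lambda\to\infty$.*

*Proof.* The function $\tau$ is semialgebraic. By Lemma 4.1 and (S2), there is an open dense semialgebraic set of matrices on which $W(C)=E(C)$ and $\tau$ is $C^1$. On this set $t^*=\tau$ and the supremum in $(P)$ is attained. Define there
$$B(C)=\tfrac1kee^TC-C,\qquad D(C)=\langle\nabla\tau(C),B(C)\rangle.$$
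Since $C_\varepsilon=C+\varepsilon B(C)$, Proposition 3.1 gives $D\le0$.

Let $\mathcal P$ be the set of these matrices for which $(P)$ has a properly efficient optimal solution. By (S3), choose semialgebraic maps $x(\cdot)$ and $p(\cdot)$ on $\mathcal P$ with
$$p(C)\in\Delta,\quad p(C)>0,\quad x(C)\in M(C^Tp(C)),\quad\varphi(x(C))=\tau(C).$$
Apply (S2) to these maps and to the sets $\mathcal P$, $\{D=0\}$ and $\{\nabla\tau=0\}$, together with the open dense set above. It suffices to prove the assertions for $C$ in an open cell $\Omega$ of that set. One of three cases occurs.

*Case 1: $\Omega$ is disjoint from $\mathcal P$.* Then (a) holds. Suppose that $D$ vanished on $\Omega$. Since $B(C_\varepsilon)=(1-\varepsilon)B(C)$, for small $\varepsilon$ one would have
$$\frac{d}{d\varepsilon}\tau(C_\varepsilon)=\frac{D(C_\varepsilon)}{1-\varepsilon}=0.$$
Then $\tau(C_\varepsilon)=t^*$ for some $\varepsilon>0$, and Proposition 3.1 would give $C\in\mathcal P$. Hence $D$ does not vanish on $\Omega$, so $D(C)<0$. Now
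$$\tau(C_\varepsilon+eu^T)=t^*+\varepsilon D(C)+\langle\nabla\tau(C),eu^T\rangle+o(\varepsilon+\|u\|).$$
Choose $\delta>0$ with $\sqrt k\,\|\nabla\tau(C)\|\,\delta<|D(C)|/2$. Then (4.1) holds for small $\varepsilon_0$, and the penalty is exact.

*Case 2: $\nabla\tau=0$ on $\Omega$.* Then (b) holds. For $\delta=1$ and small $\varepsilon_0$, the matrices in (4.1) lie in $\Omega$, where $\tau$ is constant. Again the penalty is exact.

*Case 3: $\Omega\subset\mathcal P$ and $\nabla\tau$ vanishes nowhere on $\Omega$.* Then (a) and (b) both fail. Choose a matrix $V$ with $\alpha=\langle\nabla\tau(C),V\rangle>0$. For small $s\ge0$ put
$$x_s=x(C+sV),\qquad y_s=(C+sV)^Tp(C+sV).$$
These are $C^1$ functions of $s$, and $x_s\in M(y_s)$. Therefore
$$h(y_0)-y_0^Tx_s=y_0^T(x_0-x_s)\le(y_0-y_s)^T(x_0-x_s)=O(s^2).$$
Since $p(C)>0$, a positive multiple of $p(C)$ is admissible in (2.1). Hence there is $\beta>0$ with $g(x_s)\le\beta s^2$ for small $s$, where $g$ belongs to the fixed matrix $C$.

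On the other hand, $\varphi(x_s)=\tau(C+sV)\ge t^*+\alpha s/2$ for small $s$. Taking $s=\alpha/(4\beta\lambda)$ gives, for all large $\lambda$,
$$f(\lambda)\ge t^*+\frac{\alpha^2}{16\beta\lambda}.$$
So the penalty is not exact. Propositions 3.1 and 3.2 give the opposite estimate
$$f(\lambda)\le\sup\{\tau(C+eu^T):\|u\|\le L/(k\lambda)\}=t^*+O(1/\lambda).$$
The function $\lambda(f(\lambda)-t^*)$ is semialgebraic, so (S4) yields the limit. □

If the linear part of the objective is also generic, the criterion can be read from the optimal solution alone. Call $x$ *stably efficient* if $x\in E(C')$ for all $C'$ near $C$.

COROLLARY 4.1. *Let $X$ and $\varphi$ be as in Theorem 4.2, and consider the objective $\varphi(x)+d^Tx$. For generic $(C,d)$, problem $(P)$ has a unique optimal solution $x^*$. The penalty is then exact if and only if $x^*$ is stably efficient or is not properly efficient.*

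*Proof.* Write $\tau(C,d)$ for the value defined in Section 3. The pairs for which $W(C)\ne E(C)$, or for which the equivalence in Theorem 4.2 fails, form a semialgebraic set. Its section at each $d$ has empty interior, so the set is nowhere dense. It therefore suffices to work on an open cell that avoids this set, on which $\tau$ is $C^1$, and on which $\nabla_C\tau$ vanishes either everywhere or nowhere.

Every optimal solution is a subgradient of the convex function $\tau(C,\cdot)$ at $d$. Hence the solution is unique and equals $x^*=\nabla_d\tau(C,d)$. Condition (a) then says that $x^*$ is not properly efficient.

If (b) holds, then $\nabla_C\tau=0$ on the cell. So $\tau$, and hence $\nabla_d\tau$, is locally independent of $C$. Thus $x^*$ remains optimal, and in particular efficient, for all $C'$ near $C$.

Conversely, if $x^*$ is stably efficient, then $\tau(\cdot,d)$ has a local minimum at $C$. So $\nabla_C\tau$ vanishes at that point, hence on the cell, and (b) holds. □

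*Remark 4.2.* Suppose that $X$ has interior points and a smooth boundary, and that $C$ has rank $k<n$. An efficient point has its unique normal direction in the row space of $C$, and an arbitrarily small change of $C$ destroys this. So no point is stably efficient. In the setting of Corollary 4.1, the penalty on such a set is exact precisely when the optimal solution is improperly efficient.

For a linear objective, monotonicity can replace semialgebraicity in the sufficiency argument. Condition (a) is then required in a quantitative form.

THEOREM 4.3. *Let $X$ be any nonempty compact convex set and let $\varphi(x)=d^Tx$. For almost every $C$ the limit*
$$\mu(C)=\lim_{\varepsilon\downarrow0}\frac{t^*-\tau(C_\varepsilon)}{\varepsilon}$$
*exists and is finite, and the penalty is exact if $\mu(C)>0$.*

*Proof.* Let $\bar C=\frac1kee^TC$. For $r>0$ and $\theta\in R$ set
$$C[r,\theta]=\bar C+r(C-\bar C)+\theta ed^T,\qquad F_C(r,\theta)=\tau(C[r,\theta]).$$
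Then $C[r,\theta][r',\theta']=C[rr',\theta+\theta']$ and $C[1-\varepsilon,0]=C_\varepsilon$. By Proposition 3.1, $F_C$ is nondecreasing in $r$.

It is also nondecreasing in $\theta$. Indeed, if $x\in M(y+\theta d)$, $x'\in M(y+\theta'd)$ and $\theta<\theta'$, then adding the two optimality inequalities gives $d^Tx\le d^Tx'$.

A real function of two variables that is nondecreasing in each is differentiable almost everywhere [19]. Let $N$ be the set of $C$ for which $F_C$ is not differentiable at $(1,0)$. It is a Borel set, because $\tau$ is upper semicontinuous and, by monotonicity, differentiability can be tested on rational increments.

For each $C$, one has $C[r,\theta]\notin N$ for almost every $(r,\theta)$. By Fubini's theorem there is a pair $(r,\theta)$ such that $C[r,\theta]\notin N$ for almost every $C$. Since $C\mapsto C[r,\theta]$ is an affine bijection, $N$ has measure zero.

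Let $C\notin N$. Then $\tau(C_\varepsilon)\to\tau(C)$ as $\varepsilon\downarrow0$, so $t^*=\tau(C)$ by Proposition 3.1. Differentiability gives, for some constant $\nu$,
$$\tau(C_\varepsilon+\theta ed^T)=t^*-\mu(C)\varepsilon+\nu\theta+o(\varepsilon+|\theta|).$$
If $\mu(C)>0$, then $d\ne0$, and (4.1) holds for multiples $u$ of $d$ once $\delta$ and $\varepsilon_0$ are small. Theorem 4.1 applies. □

The last theorem of this section concerns a given matrix $C$. Let $K=\{C^Tp:p\in\Delta\}$, and assume that $h$ is $C^2$ near $K$. This holds, for example, if $X$ has a $C^2$ boundary of positive curvature and $0\notin K$. Assume also that $\varphi$ is $C^1$ near $X$.

Near $K$ one has $M(y)=\{\nabla h(y)\}$. Unique maximizers are efficient, so $E(C)=W(C)=\nabla h(K)$. Thus $(P)$ amounts to maximizing
$$\Phi(y)=\varphi(\nabla h(y))$$
over $K$. For a maximizer $y$ put
$$\xi=\nabla\varphi(\nabla h(y)),\qquad z=\nabla\Phi(y)=\nabla^2h(y)\,\xi,\qquad a=\xi^Tz,\qquad b=-e^TCz.$$

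Homogeneity of $h$ gives $y^T\nabla\Phi(y)=0$ throughout $K$. Optimality of $y$ then gives $Cz\le0$. So $b\ge0$, with equality only if $Cz=0$. The entries of $-Cz$ are the multipliers of the constraints $p_i\ge0$. Since $\nabla^2h(y)$ is positive semidefinite, $a\ge0$, with equality only if $z=0$.

THEOREM 4.4. *Let $h$ be $C^2$ near $K$ and let $\varphi$ be $C^1$ near $X$.*

*(i) If $Cz\ne0$ at every maximizer of $\Phi$ on $K$, then the penalty is exact.*

*(ii) At every maximizer with $z\ne0$, one has $\lambda^*\ge a/(2b)$, where $a/0=\infty$.*

*In particular, if $z\ne0$ at every maximizer, the condition in (i) is necessary and sufficient.*

*Proof.* (i) Let $\bar c=C^Te/k$. The points of $W(C_\varepsilon+eu^T)$ are $\nabla h(y+\varepsilon(\bar c-y)+u)$ with $y\in K$. Uniformly for $y\in K$,
$$\Phi(y+\varepsilon(\bar c-y)+u)=\Phi(y)+\varepsilon\,\bar c^{\,T}\nabla\Phi(y)+u^T\nabla\Phi(y)+o(\varepsilon+\|u\|).$$
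At a maximizer, $\bar c^{\,T}\nabla\Phi(y)=-b/k<0$. By compactness there are $\gamma>0$ and a relatively open neighborhood $U$ in $K$ of the set of maximizers such that
$$\bar c^{\,T}\nabla\Phi\le-\gamma\ \text{ on }U,\qquad\Phi\le t^*-\gamma\ \text{ on }K\setminus U.$$
Choose $\delta>0$ with $\delta\max_K\|\nabla\Phi\|\le\gamma/2$. Then (4.1) holds for small $\varepsilon_0$.

(ii) Write $y=C^Tp$ with $p\in\Delta$, and fix $\lambda>0$. For small $s>0$ put
$$y_s=y+sC^Te,\qquad v=s\xi/\lambda,\qquad x_s=\nabla h(y_s+v).$$
The weight $p/s+e$ is admissible in (2.1). Using $h(y_s+v)=(y_s+v)^Tx_s$ and Taylor's formula,
$$g(x_s)\le\frac1s\big[h(y_s)-h(y_s+v)+v^T\nabla h(y_s+v)\big]=\frac{sa}{2\lambda^2}+o(s).$$
Also
$$\varphi(x_s)=\Phi(y_s+v)=t^*-sb+\frac{sa}{\lambda}+o(s).$$
Therefore
$$f(\lambda)\ge t^*+s\Big(\frac a{2\lambda}-b\Big)+o(s).$$
This exceeds $t^*$ for small $s$ whenever $2\lambda b<a$. □

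## 5. Numerical Aspects

*Remark 5.1.* The procedure of [3, Remark 4.4] solves $(P\lambda)$ for increasing $\lambda$ and stops when the solution is efficient. Let $\lambda$ increase without bound. For the generic problems of Theorem 4.2, Proposition 2.2 shows that the procedure stops after finitely many steps if (a) or (b) holds. Otherwise it never stops, and the error in the upper bound $f(\lambda)$ has exact order $1/\lambda$.

On a ball, exactness can be decided in advance by a least squares computation. An affine change of variables carries the result to ellipsoids.

THEOREM 5.1. *Let $X$ be the unit ball of $R^n$, and let $C$ have rank $k$, where $2\le k<n$. Let $\varphi(x)=d^Tx$, and write $d=C^T\alpha+d^\perp$ with $Cd^\perp=0$. Assume $d^\perp\ne0$. Then the penalty is exact if and only if $\alpha$ has a negative component.*

*In that case, if the projection $d_\Gamma$ of $d$ on the cone $\Gamma$ generated by the rows of $C$ is nonzero, then*
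$$\lambda^*=\frac{\|d-d_\Gamma\|^2}{2\,e^TC(d_\Gamma-d)}.\tag{5.1}$$

*Proof.* Here $h(y)=\|y\|$, and $E(C)$ consists of the unit vectors in $\Gamma$. At an optimal point $x=y/\|y\|$,
$$z=\frac{d-t^*x}{\|y\|}.$$
This is nonzero because $d^\perp\ne0$. Moreover, $Cz=0$ if and only if $C^T\alpha=t^*x$. By Theorem 4.4, the penalty is inexact precisely when this equation holds at some optimal $x$.

If $\alpha\ge0$ and $\alpha\ne0$, the equation holds at the optimal point $C^T\alpha/\|C^T\alpha\|$. If $\alpha=0$, it holds at every efficient point.

Conversely, suppose it holds at an optimal $x$. Since $k\ge2$, there is an efficient $x'\ne x$, and $\varphi(x')=t^*x^Tx'$. If $t^*<0$, this exceeds $t^*$, which is impossible. Hence $t^*\ge0$, so $C^T\alpha\in\Gamma$ and $\alpha\ge0$. This proves the criterion.

Now let $\alpha$ have a negative component and let $d_\Gamma\ne0$. The projection satisfies $C(d_\Gamma-d)\ge0$ and $d_\Gamma^T(d_\Gamma-d)=0$. The point $d_\Gamma/\|d_\Gamma\|$ is optimal, and $t^*=\|d_\Gamma\|$. At this point $a/(2b)$ is the right side of (5.1); call it $\lambda$. By Theorem 4.4(ii), $\lambda\le\lambda^*<\infty$.

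For $p\ge e$ and $y=\lambda C^Tp$,
$$\|d+y\|^2=\|d_\Gamma+y\|^2+\|d-d_\Gamma\|^2-2\lambda p^TC(d_\Gamma-d)\le\|d_\Gamma+y\|^2.$$
Hence $\|d+y\|-\|y\|\le\|d_\Gamma\|$. By (2.2), $f(\lambda)\le t^*$, so $\lambda^*\le\lambda$. □

*Remark 5.2.* Reversing the sign of a criterion reverses the corresponding component of $\alpha$. So if $\alpha$ has no zero component, the penalty is exact for all but one of the $2^k$ ways of deciding which criteria to maximize and which to minimize. In particular, if $d\ne0$, $2\le k<n$ and $C$ has independent standard Gaussian entries, it is exact with probability $1-2^{-k}$.

*Remark 5.3.* No linear error bound holds in the setting of Theorem 5.1. Let $x_0=C^Te/\|C^Te\|$, let $w$ be a unit vector with $Cw=0$, and put $x=x_0\cos s+w\sin s$. Then $\operatorname{dist}(x,E(C))\ge|\sin s|$, whereas $g(x)\le\|C^Te\|(1-\cos s)$ by (2.1).

The gap function of Remark 2.1 is never an exact penalty in this setting. Indeed, for every $\lambda>0$ and every maximizer $y$ of $\Phi$ on $K$,
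$$\|d+\lambda y\|-\lambda\|y\|>d^Ty/\|y\|=t^*.$$

EXAMPLE 5.1. Let $X$ be the unit ball of $R^3$ and $Cx=(x_1,x_2)^T$.

For $\varphi=x_3$ one has $\alpha=0$, and the penalty is not exact, as in [3, Example 4.1].

For $\varphi=x_1-x_2+x_3$ the optimal solution is $(1,0,0)^T$, and (5.1) gives $\lambda^*=1$.

For $\varphi=x_1+x_3$ the unique optimal solution is again $(1,0,0)^T$, which is not properly efficient. But $\alpha=(1,0)^T$, so the penalty is not exact. Thus genericity cannot be omitted from Theorem 4.2.
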